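# On the Exact Cost of Privacy in Learning Unbounded High-Dimensional Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading constant in the sample complexity of learning unbounded Gaussians under $(\varepsilon,\delta)$-differential privacy, in the regime where privacy is the dominant cost. To reach total variation error $\alpha$, it is necessary and sufficient to have $(1+o(1))D/(\alpha\varepsilon)$ samples, where $D$ is the number of unknown parameters. Earlier bounds matched at best up to constant factors. The lower bound holds for improper learners. The upper bound avoids the factor of two that the exponential mechanism pays for normalization, by using a score whose normalizing constant is almost insensitive to any one sample. We also exhibit a $D$-parameter class with equally small local covers for which the constant of proper learning is strictly larger than one.

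## 1 Introduction

How many samples does privacy cost for each parameter of a Gaussian? Without privacy, the corresponding question has an exact answer in terms of Fisher information. Under differential privacy (DP) [DMNS06, DKM+06], the known answers give only the order of magnitude.

Aden-Ali, Ashtiani, and Kamath [AAK21] showed that a $d$-dimensional Gaussian with unrestricted parameters can be learned to total variation error $\alpha$ under $(\varepsilon,\delta)$-DP from

$$\tilde O\left(\frac{D}{\alpha^2}+\frac{D}{\alpha\varepsilon}+\frac{\log(1/\delta)}{\varepsilon}\right)\tag{1}$$

samples. Here $D=d$ if the covariance is known, and $D=d(d+3)/2$ otherwise. Their learner finds a coarse estimate using approximate DP. It then runs a pure DP exponential mechanism on a cover of the neighbourhood of that estimate. They conjectured that the middle term is necessary, on the grounds that pure and approximate DP seem to cost the same once the distribution has been located. Kamath, Mouzakis, and Singhal [KMS22] proved this conjecture.

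These results leave open whether the second step wastes a constant fraction of the data, and there is a concrete reason to suspect that it does. The exponential mechanism [MT07] reserves half of its privacy budget for changes in its normalizing constant. Even with the ideal score $-n\operatorname{TV}(H,P)$, it would sample from a density proportional to $e^{-\varepsilon n\operatorname{TV}(H,P)/2}$. In $D$ dimensions, that density concentrates at distance about $2D/(\varepsilon n)$ from $P$. We show that this can be improved by exactly a factor of two.

### 1.1 Results and Techniques

We let $d\to\infty$, with $\alpha,\varepsilon,\delta$ depending on $d$ so that

$$\alpha\to0,\qquad \varepsilon=o(\alpha),\qquad \log(1/\delta)=o(D/\alpha),\qquad \delta=o(\varepsilon/D),\qquad \varepsilon\ge d^{-O(1)}.\tag{2}$$

The second and third conditions say that the middle term of (1) dominates. At the sample sizes we consider, the fourth follows from the usual requirement $\delta\le 1/n$. The accuracy $\alpha$ may tend to zero arbitrarily slowly.

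**Theorem 1.1** (Informal version of Theorems 3.1 and 4.7)**.** *Under (2), for every fixed failure probability in $(0,1)$, the sample complexity of $(\varepsilon,\delta)$-DP learning of unbounded Gaussians to total variation error $\alpha$ is*

$$(1+o(1))\,\frac{d}{\alpha\varepsilon}\ \text{ for known covariance},\qquad (1+o(1))\,\frac{d^2}{2\alpha\varepsilon}\ \text{ in general}.$$

So each parameter costs $1/(\alpha\varepsilon)$ samples, and the best success probability jumps from zero to one at $n=D/(\alpha\varepsilon)$. Our learner gives pure DP to all but a vanishing fraction of its samples. The agreement between pure and approximate DP suggested in [AAK21] therefore extends to the leading constant (Remark 4.8).

One might expect the same formula for every smooth $D$-parameter class. This is false.

**Theorem 1.2** (Informal version of Theorem 5.1)**.** *There are absolute constants $\beta_0,\eta_0>0$ and $D$-parameter linear families of distributions for which proper private learning with failure probability $\beta_0$ requires $(1+\eta_0)D/(\alpha\varepsilon)$ samples. In these families, every ball of radius $r$ has a $\xi$-cover of size at most $(3r/\xi)^D$ for $\xi\le r$.*

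Our lower bound for Gaussians combines a fingerprinting estimate with a sharp isoperimetric inequality. Most of the work goes into the matching learner, which rests on three ideas.

1. **A concave normalizer.** Our score is the Legendre transform of a quadratic plus a sum of bounded tests, one for each sample. By Prékopa's theorem, the logarithm of the normalizing constant is concave in this sum. A small derivative at one dataset then gives an upper bound at every other dataset.
2. **A small derivative.** When the sum of tests has a small Hessian, the derivative is essentially the mean of an odd function of a nearly Gaussian variable, so it is close to zero.
3. **A stable filter.** About $1/\varepsilon$ aligned samples can make the Hessian large. We suppress such clusters using a matrix logarithm, which increases the sensitivity by a factor arbitrarily close to one.

The results are asymptotic and concern the realizable setting. We make no claim about running time.

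#### 1.1.1 Comparison with Known Bounds

Lower bounds for the middle term of (1) come mainly from fingerprinting [BUV14]. They were proved for the mean in [KLSU19] and for the covariance in [KMS22], and extended to wider parameter ranges in [Nar23, PH24]. Our use of the score function follows this line and the score attack of [CWZ23].

These works do not identify the leading constant. Feldman, Lyu, and Talwar [FLT26] recently obtained the explicit lower bound $d/(18r\varepsilon)$ for estimating the mean to Euclidean error $r$. In the regime (2), Theorem 1.1 shows that the correct value is $(\sqrt{2\pi}+o(1))\,d/(r\varepsilon)$.

Later upper bounds, such as [AL22, HKMN23], run in polynomial time but leave constant or logarithmic factors unspecified. The general theorem for extending a private algorithm from typical inputs to all inputs [BCSZ18] also loses a factor of two.

#### 1.1.2 Additional Related Work

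Exact constants are known in settings where privacy is asymptotically free [Smi11], in the local model [YB17], and for additive noise [DSZ21]. Yun and Dudeja [YD25] compute the asymptotic privacy loss of the exponential mechanism for PCA.

Our score is a smoothed relative of Tukey depth, which was used for private Gaussian estimation in [BGS+21]. Its analysis uses moment measures and the tangent form of Prékopa's inequality from Cordero-Erausquin and Klartag [CK15], together with Fathi's observation that the Hessian of a moment map gives a Stein kernel [Fat19]. Stable outlier filters appear in [TCK+22, BHS23], where constant factors in the sensitivity are harmless. We also use Lipschitz extensions [KNRS13] and a release step in the spirit of propose-test-release [DL09].

## 2 Preliminaries

### 2.1 Notation

We write $|u|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, $\partial_u$ for a directional derivative, $d_H$ for Hamming distance, and $\Phi$ for the standard normal distribution function. For a sample from $P$, we write $P_n$ for its empirical measure and $Pf=\mathbf E_Pf$.

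The constants $c,C>0$ are absolute, and $C_\gamma$ depends only on $\gamma$. The notation $O_{\Pr}$ means bounded in probability. Asymptotic statements are uniform over datasets and over the unknown distribution. Appendix A states four classical facts that we use.

### 2.2 Private Distribution Learning

An algorithm $M$ is *$(\varepsilon,\delta)$-DP* if $\Pr[M(X)\in E]\le e^\varepsilon\Pr[M(X')\in E]+\delta$ for all events $E$ whenever $d_H(X,X')\le1$. It is *$\varepsilon$-DP* if this holds with $\delta=0$.

An *$(\alpha,\beta)$-learner* for a class $\mathcal H$ receives i.i.d. samples from any $P\in\mathcal H$. With probability at least $1-\beta$, it outputs $Q$ with $\operatorname{TV}(Q,P)\le\alpha$. It is *proper* if $Q\in\mathcal H$ always.

Let $\mathcal G_d^L=\{\mathcal N(\mu,I):\mu\in\mathbb R^d\}$, and let $\mathcal G_d$ be the class of all nonsingular Gaussians on $\mathbb R^d$.

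**Theorem 2.1** ([AAK21, Section 4.3])**.** *For fixed $\beta$, $\alpha\le c$, and $\varepsilon,\delta\in(0,1)$, each of $\mathcal G_d^L$ and $\mathcal G_d$ has a proper $(\varepsilon,\delta)$-DP $(\alpha,\beta)$-learner with sample complexity*
$$O\left(\Big(\frac D{\alpha^2}+\frac D{\alpha\varepsilon}\Big)\log\frac1\alpha+\frac{\log(1/\delta)}{\varepsilon}\right).$$

The result is stated there without the factor $\log(1/\alpha)$. We keep the factor that comes from the size of an $\alpha$-cover, as the weaker form suffices.

### 2.3 Local Coordinates

We treat two models together. Each has a parameter space $\mathbb V$ of dimension $D$ and a statistic $s:\mathbb R^d\to\mathbb V$.

- In the *location model*, $\mathbb V=\mathbb R^d$, $s(x)=x$, and $P_\theta=\mathcal N(\theta,I)$.
- In the *scale model*, $\mathbb V$ is the space of symmetric $d\times d$ matrices, $s(x)=(xx^T-I)/\sqrt2$, and $P_\theta=\mathcal N(0,(I-\sqrt2\,\theta)^{-1})$.

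The dimension $d(d+1)/2$ of the scale model is asymptotic to that of $\mathcal G_d$. In both models, $P_0=\mathcal N(0,I)$, $\mathbf E_0s=0$, $\mathbf E_0\langle u,s\rangle^2=|u|^2$, and
$$\ell_\theta:=\frac{dP_\theta}{dP_0}=e^{\langle\theta,s\rangle-A(\theta)},$$
where $A$ is the log-partition function. Norms in $L^q$ are taken under $P_0$. Define the norm
$$\|u\|_{\rm tv}=\tfrac12\,\mathbf E_0|\langle u,s\rangle|,$$
and let $\|\cdot\|_*$ be its dual.

**Lemma 2.2.** *For $|\theta|,|\theta'|\le c$ and $u\in\mathbb V$:*

*(a) $P_0(|\langle u,s\rangle|>t|u|)\le Ce^{-ct}$ and $c|u|\le\|u\|_{\rm tv}\le|u|$.*

*(b) $\|\ell_\theta-1\|_{L^4}\le C|\theta|$ and $\|\partial_u\ell_\theta-\langle u,s\rangle\|_{L^2}\le C|\theta||u|$.*

*(c) $\|\ell_\theta-1-\langle\theta,s\rangle\|_{L^2}\le C|\theta|^2$ and $\operatorname{TV}(P_\theta,P_{\theta'})=(1+O(|\theta|+|\theta'|))\|\theta-\theta'\|_{\rm tv}$.*

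*Proof.* The variable $\langle u,s\rangle$ is either Gaussian or of the form $\sum_j\lambda_j(g_j^2-1)/\sqrt2$ with independent standard normals $g_j$ and $\sum_j\lambda_j^2=|u|^2$. This gives the tail bound. Its fourth moment is thus at most $C|u|^4$, and Hölder's inequality gives the norm comparison.

The first bound in (b) follows from (a), $0\le A(\theta)\le C|\theta|^2$, and $|e^z-1|\le|z|e^{|z|}$. It implies $|\nabla A(\theta)|=|\mathbf E_\theta s|\le C|\theta|$. The second bound then follows from $\partial_u\ell_\theta=\ell_\theta\langle u,s-\nabla A(\theta)\rangle$. Integrating it along a segment gives (c). ∎

### 2.4 VC Dimension and Uniform Convergence

**Theorem 2.3** ([GG01, Proposition 2.1], specialized to sets)**.** *If a class of sets has VC dimension at most $V$ and all its members have probability at most $q\in(0,1]$, then*
$$\mathbf E\sup_E|P_n(E)-P(E)|\le C\sqrt{\frac{qV\log(e/q)}n}+\frac{CV\log(e/q)}n.$$

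**Theorem 2.4** ([ALPT11, Theorem 1])**.** *Let $Z_1,\dots,Z_n$ be i.i.d. in $\mathbb R^D$, with $n\ge D$, and let $K\ge1$. Suppose that $\mathbf Ee^{|\langle u,Z_1\rangle|/K}\le2$ for all unit $u$, and that $\Pr[\max_i|Z_i|>K\sqrt D]\le e^{-\sqrt D}$. Then with probability at least $1-2e^{-c\sqrt D}$,*
$$\sup_{|u|=1}|(P_n-P)\langle u,Z\rangle^2|\le CK^2\sqrt{D/n}.$$

## 3 A Sharp Lower Bound

**Theorem 3.1.** *Consider the location or scale model. Fix $\eta\in(0,1)$, and suppose that $d\to\infty$, $\alpha,\varepsilon\to0$, and $\delta=o(\varepsilon/D)$. If $M$ is $(\varepsilon,\delta)$-DP and $n\le(1-\eta)D/(\alpha\varepsilon)$, then*
$$\inf_{\|\theta\|_{\rm tv}\le\sqrt\alpha}\ \Pr_{X\sim P_\theta^n}\big[\operatorname{TV}(M(X),P_\theta)\le\alpha\big]\to0.$$
*The output of $M$ may be any distribution.*

Since $\mathcal G_d$ contains the scale model, this gives both lower bounds in Theorem 1.1. The proof compares two estimates. The first says that a function with small support has a large gradient.

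**Lemma 3.2.** *If $g\ge0$ is Lipschitz on $\mathbb V$ and its support has $\|\cdot\|_{\rm tv}$-diameter at most $2r$, then $\int\|\nabla g\|_*\ge(D/r)\int g$.*

*Proof.* Let $S$ be the support and $K$ the unit ball of the norm. By the Brunn–Minkowski inequality, $\operatorname{vol}S\le\operatorname{vol}((S-S)/2)\le r^D\operatorname{vol}K$. Hölder's inequality gives $\int g\le(\operatorname{vol}S)^{1/D}(\int g^{D/(D-1)})^{(D-1)/D}$. Now apply Fact A.1. ∎

The second says that the output probabilities of a private algorithm have small gradients.

**Lemma 3.3.** *Let $\alpha,\varepsilon\to0$ and $\|\theta\|_{\rm tv}\le\sqrt\alpha$. Suppose that an $(\varepsilon,\delta)$-DP algorithm with finite range outputs $y$ with probability $q_y(\theta)$ on $X\sim P_\theta^n$. For any numbers $\chi_y\in[0,1]$,*
$$\sum_y\chi_y\|\nabla q_y(\theta)\|_*\le(1+o(1))\,n\varepsilon\sum_y\chi_yq_y(\theta)+Cn\delta D.$$

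*Proof.* Choose $u_y$ with $\|u_y\|_{\rm tv}=1$ and $\partial_{u_y}q_y=\|\nabla q_y\|_*$. Put $Z_y(x)=\langle u_y,s(x)-\nabla A(\theta)\rangle$. It has mean zero under $P_\theta$, so its positive and negative parts satisfy
$$m_y:=\mathbf EZ_y^+=\mathbf EZ_y^-=\tfrac12\|\partial_{u_y}\ell_\theta\|_{L^1}=1+O(\sqrt\alpha).$$
Let $f_{y,i}(x)$ be the probability of $y$ given that the $i$th sample is $x$. Then $\partial_{u_y}q_y=\sum_i\mathbf E[f_{y,i}Z_y]$.

Fix $i$ and omit it from the notation. For independent $x,x',x''\sim P_\theta$,
$$\mathbf E[f_yZ_y]=m_y^{-1}\,\mathbf E\big[(f_y(x)-f_y(x'))\,Z_y^+(x)Z_y^-(x')\big].$$
Set $\delta_y(x,x')=(f_y(x)-e^\varepsilon f_y(x'))_+$. Privacy gives $\sum_y\delta_y(x,x')\le\delta$. Since $e^\varepsilon\le2$,
$$f_y(x)-f_y(x')\le e^\varepsilon(e^\varepsilon-1)f_y(x'')+\delta_y(x,x')+\delta_y(x',x'').$$
The first term contributes $m_ye^\varepsilon(e^\varepsilon-1)q_y=(1+o(1))\varepsilon q_y$. Because $|Z_y|\le C|s-\nabla A(\theta)|$ for every $y$, the other terms contribute at most $C\delta(\mathbf E|s-\nabla A(\theta)|)^2\le C\delta D$ after summing over $y$. Sum over $i$ to finish. ∎

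*Proof of Theorem 3.1.* All distances between parameters are in $\|\cdot\|_{\rm tv}$. Put $R=\sqrt\alpha$ and $\gamma=\eta/10$. Draw $\theta$ from the density $\pi(\theta)\propto(1-\|\theta\|_{\rm tv}/R)_+^D$. In polar coordinates,
$$\int\|\nabla\pi\|_*=\frac DR\cdot\frac{\int_0^1t^{D-1}(1-t)^{D-1}\,dt}{\int_0^1t^{D-1}(1-t)^{D}\,dt}=\frac{2D}R.$$

Fix a finite $\gamma\alpha$-net inside the ball of radius $R$. Post-process the output $Q$ into the set $y$ of net points $t$ with $\operatorname{TV}(Q,P_t)\le(1+2\gamma)\alpha$. Define
$$\chi_y(\theta)=\min\big\{1,\ (2-\operatorname{dist}(\theta,y)/(\gamma\alpha))_+\big\},\qquad\chi_\emptyset=0.$$
For large $d$, Lemma 2.2(c) has two consequences. First, $\chi_y(\theta)=1$ whenever $\operatorname{TV}(Q,P_\theta)\le\alpha$. Second, $y$ has diameter at most $2(1+3\gamma)\alpha$, so the support of $\chi_y$ has diameter at most $2(1+5\gamma)\alpha$.

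The average success probability is therefore at most $p=\sum_y\int\pi q_y\chi_y$. Apply Lemma 3.2 to each function $\pi q_y\chi_y$ and sum over $y$. The product rule and Lemma 3.3 give
$$\frac{Dp}{(1+5\gamma)\alpha}\le(1+o(1))\,n\varepsilon p+Cn\delta D+\frac{2D}{R}+\frac1{\gamma\alpha}.$$
Multiplying by $\alpha/D$ yields
$$\Big(\frac\eta2-o(1)\Big)p\le\frac{C\delta D}{\varepsilon}+2\sqrt\alpha+\frac1{\gamma D}\to0.\qquad∎$$

## 4 Beyond the Exponential Mechanism: A Matching Learner

In Sections 4.1–4.4 we work in the location or scale model and assume (2). Fix $\gamma\in(0,1/100]$ and set
$$\varepsilon_0=\frac{\varepsilon}{1+17\gamma},\qquad n=\left\lceil\frac{(1+22\gamma)D}{\alpha\varepsilon}\right\rceil,\qquad T=\log^2(n/D).$$
Then $n=d^{O(1)}$, $n/D\to\infty$, $T^2=o(D)$, and

$$\varepsilon_0\sqrt{nD}=O\big(D\sqrt{\varepsilon/\alpha}\big)=o(D).\tag{3}$$

We call a distribution $P$ *localized at $\theta_*$* if

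$$|\theta_*|=O(\alpha\log^2(1/\alpha)),\qquad\Big\|\frac{dP}{dP_0}-1-\langle\theta_*,s\rangle\Big\|_{L^2}=o(\alpha).\tag{4}$$

We first learn localized distributions. Section 4.5 reduces the general problem to this case.

### 4.1 Bounded Tests

In the location model, let $B$ be the Euclidean unit ball. In the scale model, let $B=\{v:|v|\le1,\ \|v\|_{\rm op}\le d^{-1/4}\}$. Define
$$\psi(z)=\Phi(z/\gamma)-\tfrac12,\qquad a(v)=\sqrt{\frac{\gamma^2+|v|^2}{1+\gamma^2}},\qquad\Psi(x,v)=a(v)\,\psi(\langle v,s(x)\rangle),$$
and put $\kappa=(2\pi(1+\gamma^2))^{-1/2}$. For a function $f$ of $v$, let $\|f\|_{C^2}$ be the supremum of $|\partial_u^jf(v)|$ over $v\in B$, $|u|=1$, and $j\in\{0,1,2\}$. For such $v,u,j$,

$$|\Psi(x,v)|\le\tfrac12,\qquad|\partial_u^j\Psi(x,v)|\le C_\gamma\big(1+\langle u,s(x)\rangle^2\big).\tag{5}$$

The factor $a(v)$ is chosen so that the expected response of the tests is linear in $v$. The next two lemmas are proved in Appendix B.

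**Lemma 4.1.** *For every $\theta\in\mathbb V$,*
$$\big\|\mathbf E_0[\langle\theta,s(x)\rangle\Psi(x,\cdot)]-\kappa\langle\theta,\cdot\rangle\big\|_{C^2}\le C_\gamma d^{-1/4}|\theta|.$$
*Moreover, $\sup_{v\in B}\|v\|_{\rm tv}\le1/\sqrt{2\pi}+o(1)$.*

**Lemma 4.2.** *Let $P$ be localized, $X=(x_1,\dots,x_n)\sim P^n$, and $s_i=s(x_i)$.*

*(a) With probability $1-o(1)$, $|s_i|^2\le2D$ and $|\langle s_i,s_j\rangle|\le2Dd^{-1/4}$ for all $i\ne j$.*

*(b) $\sup_{|u|=1}\sum_i(\langle u,s_i\rangle^2-T^2)_+=O_{\Pr}(\sqrt{nD})$.*

*(c) $\big\|\sum_i(\Psi(x_i,\cdot)-\mathbf E_P\Psi(x,\cdot))\big\|_{C^2}=O_{\Pr}(\sqrt{nD})$.*

### 4.2 A Stable Filter

Fix an even integer $p$ such that $nd^{-p/2}\le1$ for all large $d$. For an arbitrary dataset $X$, call $i$ *admissible* if $|s_i|^2\le2D$. Put $z_i=(s_i/\sqrt{2D})^{\otimes p}$ for admissible $i$ and $z_i=0$ otherwise, so that $|z_i|\le1$. Define
$$S_X=I+\sum_iz_iz_i^T,\qquad h_i=z_i^T(\log S_X)z_i.$$
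The *weight* $w_i(X)$ is $\min\{1,(2-\gamma h_i)_+\}$ for admissible $i$, and zero otherwise.

**Lemma 4.3.** *The weights have the following properties.*

*(a) If $X$ satisfies the bounds in Lemma 4.2(a), all its weights equal one.*

*(b) If $X$ and $X'$ agree outside a set $J$ of indices, then $\sum_{i\notin J}|w_i(X)-w_i(X')|\le2\gamma|J|$.*

*(c) For each $t>0$ there is a constant $m=m(\gamma,p,t)$ with the following property. For every $X$ and every unit $u$, at most $m$ indices satisfy both $w_i(X)>0$ and $\langle u,s_i\rangle^2>2Dt^2$.*

*Proof.* (a) Since $\log S_X\preceq S_X-I$, we have $h_i\le\sum_j\langle z_i,z_j\rangle^2\le1+nd^{-p/2}\le2$.

(b) By changing one sample at a time, it suffices to treat $J=\{j\}$. Let $S_0=I+\sum_{i\ne j}z_iz_i^T$ and $h_i^0=z_i^T(\log S_0)z_i$. By Fact A.3, the matrix $W=\log S_X-\log S_0$ is positive semidefinite, and
$$\sum_{i\ne j}|h_i-h_i^0|=\operatorname{tr}((S_0-I)W)\le\operatorname{tr}(S_0W)\le\operatorname{tr}(S_X-S_0)\le1.$$
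The same holds for $X'$, and $w_i$ is a $\gamma$-Lipschitz function of $h_i$.

(c) Put $\Lambda=\exp(8/(\gamma t^{2p}))$ and $e=u^{\otimes p}$. Let $\Pi$ project onto the eigenspaces of $S_X$ with eigenvalue greater than $\Lambda$. An index as in the statement has $\langle z_i,e\rangle>t^p$ and $h_i<2/\gamma$. Hence $|\Pi z_i|^2\le h_i/\log\Lambda\le t^{2p}/4$, and so $\langle z_i,(I-\Pi)e\rangle\ge t^p/2$. On the other hand, $\sum_i\langle z_i,(I-\Pi)e\rangle^2\le\Lambda$. We may take $m=4\Lambda/t^{2p}$. ∎

Define the filtered sum of tests
$$G_X(v)=\varepsilon_0\sum_{i=1}^n\big(w_i(X)\Psi(x_i,v)-\mathbf E_0\Psi(x,v)\big).$$
By (5) and Lemma 4.3(b), neighbouring datasets satisfy

$$\sup_B|G_X-G_{X'}|\le(1+\gamma)\varepsilon_0.\tag{6}$$

Call $X$ *regular* if $\|\nabla^2G_X\|_{\rm op}\le2\gamma D$ on $B$. Call $X$ *good* if all its weights equal one, $\|\nabla^2G_X\|_{\rm op}\le\gamma D$ on $B$, and
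$$\varepsilon_0\sup_{|u|=1}\sum_i(\langle u,s_i\rangle^2-T^2)_+\le(\varepsilon/\alpha)^{1/4}D.$$
Neither definition depends on $P$. The purpose of the filter is the following lemma.

**Lemma 4.4.** *For large $d$, every dataset within Hamming distance $1/(\gamma\varepsilon_0)$ of a good dataset is regular.*

*Proof.* Let $X$ differ from a good dataset $X^0$ on a set $J$ of size $k\le1/(\gamma\varepsilon_0)$. Set $b_i=1$ for $i\in J$ and $b_i=1-w_i(X)$ otherwise. Lemma 4.3(b) gives $\sum_ib_i\le2k$. For unit $u$, (5) gives
$$|\partial_u^2(G_X-G_{X^0})|\le C_\gamma\varepsilon_0\Big[\sum_{i\in J}w_i(X)\big(1+\langle u,s_i\rangle^2\big)+\sum_ib_i\big(1+\langle u,s_i^0\rangle^2\big)\Big].$$
For any fixed $t>0$, Lemma 4.3(c) bounds the first sum by $k+2D(kt^2+m)$. Since $X^0$ is good, the second sum is at most $2k(1+T^2)+o(D/\varepsilon_0)$.

As $\varepsilon_0m\to0$ and $T^2=o(D)$, the right-hand side is at most $(2C_\gamma t^2/\gamma+o(1))D$. Choosing $t$ small makes this at most $\gamma D$. ∎

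### 4.3 The Normalizing Constant

For every dataset, define
$$F_X(v)=\frac{(1+3\gamma)D}2|v|^2+G_X(v),\qquad F_X^*(y)=\max_{v\in B}\big(\langle y,v\rangle-F_X(v)\big),$$
$$L(X)=\log\int_{\mathbb V}e^{-F_X^*(y)}\,dy.$$
The integrand decays exponentially because $B$ contains a neighbourhood of the origin.

**Lemma 4.5.** *Let $X$ be regular and $d$ large. Let $Y$ have density $e^{-F_X^*-L(X)}$, and let $V\in B$ attain the maximum defining $F_X^*(Y)$.*

*(a) With probability $1-o(1)$, $V$ is interior to $B$, and hence $Y=\nabla F_X(V)$.*

*(b) $|\mathbf E\Psi(x,V)|\le7\gamma$ for every $x\in\mathbb R^d$.*

*(c) $L(X')\le L(X)+15\gamma\varepsilon_0\,d_H(X,X')$ for every dataset $X'$, regular or not.*

*Proof.* Regularity gives $(1+\gamma)DI\preceq\nabla^2F_X\preceq(1+5\gamma)DI$ on $B$. Put $\sigma^2=1/((1+\gamma)D)$. By strong convexity, the maximizer is unique, equals $\nabla F_X^*(y)$, and is $\sigma^2$-Lipschitz in $y$. Thus $\Gamma=\nabla^2F_X^*(Y)$ exists almost surely, and $0\preceq\Gamma\preceq\sigma^2I$. When $V$ is interior, the inverse function theorem gives

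$$\Gamma=(\nabla^2F_X(V))^{-1}\succeq\frac{I}{(1+5\gamma)D}\succeq(1-4\gamma)\sigma^2I.\tag{7}$$

For $u\in\mathbb V$ and $f\in C^1(\mathbb R)$, integration by parts in $y$ gives

$$\mathbf E\big[\langle u,V\rangle f(\langle u,V\rangle)\big]=\mathbf E\big[\langle u,\Gamma u\rangle f'(\langle u,V\rangle)\big].\tag{8}$$

(a) Taking $f(z)=e^{tz}$ in (8) shows that $\frac{d}{dt}\log\mathbf Ee^{t\langle u,V\rangle}\le t\sigma^2|u|^2$ for $t\ge0$. Hence $\mathbf Ee^{\langle u,V\rangle}\le e^{\sigma^2|u|^2/2}$. Averaging over $u\sim\mathcal N(0,\gamma DI)$ gives $\mathbf Ee^{\gamma D|V|^2/2}\le(1+\gamma)^{D/2}$. Therefore
$$\Pr[|V|\ge1]\le\big((1+\gamma)e^{-\gamma}\big)^{D/2}=o(1).$$
In the scale model, take also $u$ proportional to $\pm zz^T$, with $z$ in a $1/4$-net of the unit sphere of $\mathbb R^d$ of size at most $9^d$. This gives
$$\Pr\big[\|V\|_{\rm op}\ge d^{-1/4}\big]\le2\cdot9^d\,e^{-D/(8\sqrt d)}=o(1).$$

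(b) We may assume $s(x)\ne0$. Let $u=s(x)/|s(x)|$ and $Z=\langle u,V\rangle/\sigma$. By (7), (8), and part (a),
$$|\mathbf E[f'(Z)-Zf(Z)]|\le(4\gamma+o(1))\|f'\|_\infty.$$
The function $z\mapsto\psi(\sigma|s(x)|z)$ is odd and bounded by $1/2$. Fact A.4 therefore gives $|\mathbf E\psi(\langle s(x),V\rangle)|\le4\gamma+o(1)$.

Taking $f(z)=z$ in (8) gives $\mathbf E|V|^2=\mathbf E\operatorname{tr}\Gamma\ge1-5\gamma-o(1)$. Since $0\le1-a(v)\le1-|v|^2$ on $B$, we obtain $|\mathbf E\Psi(x,V)|\le4\gamma+\frac52\gamma+o(1)\le7\gamma$.

(c) We use the tangent form of Prékopa's inequality [CK15, Theorem 8], which has a short proof in our setting. Let $F_t=(1-t)F_X+tF_{X'}$. The function $(t,y)\mapsto F_t^*(y)$ is a maximum of affine functions, so it is jointly convex. By Fact A.2, $t\mapsto\log\int e^{-F_t^*}$ is concave.

The maximizer is unique at $t=0$, so $\partial_tF_t^*(Y)|_{t=0}=-(G_{X'}-G_X)(V)$. The difference quotients are uniformly bounded. Dominated convergence and concavity now give
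$$L(X')-L(X)\le\mathbf E[G_{X'}(V)-G_X(V)].$$
By Lemma 4.3(b), $G_{X'}-G_X$ is a linear combination of functions $\Psi(x,\cdot)$ whose coefficients have absolute sum at most $(2+2\gamma)\varepsilon_0d_H(X,X')$. Part (b) completes the proof. ∎

### 4.4 Learning Localized Distributions

Let $\Delta(X)$ be the Hamming distance from $X$ to the set of good datasets. The accuracy argument below shows that this set is nonempty for large $d$. Define
$$\tilde L(X)=\sup_{X'}\big(L(X')-15\gamma\varepsilon_0d_H(X,X')\big),\qquad b(X)=(1-\gamma)e^{-\gamma\varepsilon_0\Delta(X)}.$$
Both functions are finite and universally measurable. We always have $\tilde L\ge L$, and $\tilde L$ changes by at most $15\gamma\varepsilon_0$ between neighbours. By Lemma 4.5(c), $\tilde L=L$ on regular datasets.

> **Algorithm 1.** *Input:* a dataset $X$ of size $n$.
>
> 1. Set $\rho(X)=b(X)\,e^{L(X)-\tilde L(X)}$.
> 2. With probability $\rho(X)$, draw $Y$ from the density $e^{-F_X^*-L(X)}$. Otherwise set $Y=\bot$.
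> 3. Return $P_{\hat\theta}$, where $\hat\theta=Y/(\kappa\varepsilon_0n)$. Return $P_0$ if $Y=\bot$ or $P_{\hat\theta}$ is undefined.

**Lemma 4.6.** *For large $d$, Algorithm 1 is $\varepsilon$-DP. If $X\sim P^n$ with $P$ localized, its output is within total variation distance $\alpha$ of $P$ with probability at least $1-\gamma-o(1)$.*

*Proof.* We begin with privacy. Let $X,X'$ be neighbours. On $\mathbb V$, the variable $Y$ has density $b(X)\exp(-F_X^*(y)-\tilde L(X))$. By (6), the logarithm of this density changes by at most
$$\gamma\varepsilon_0+(1+\gamma)\varepsilon_0+15\gamma\varepsilon_0=\varepsilon.$$
In particular $\rho(X)\ge e^{-\varepsilon}\rho(X')$. For the outcome $\bot$, it suffices to show that
$$\rho(X')-\rho(X)\le\varepsilon\,(1-\rho(X')).$$
If $\rho(X')\le1/2$, the left side is at most $\varepsilon\rho(X')$, and we are done. Otherwise $b(X')>1/2$, so both $\Delta(X')$ and $\Delta(X)$ are at most $1/(\gamma\varepsilon_0)$. By Lemma 4.4 both datasets are regular, so $\rho=b$ on both. The left side is then at most $\gamma\varepsilon_0$, while $1-\rho(X')\ge\gamma$.

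We turn to accuracy. By (4), (5), the Cauchy–Schwarz inequality, and Lemma 4.1,
$$\|\mathbf E_P\Psi-\mathbf E_0\Psi-\kappa\langle\theta_*,\cdot\rangle\|_{C^2}\le C_\gamma d^{-1/4}|\theta_*|+o(\alpha)=o(\alpha),$$
where we used $\log(1/\alpha)=O(\log d)$. Combine this with Lemmas 4.2 and 4.3(a), equation (3), and $\varepsilon_0n=\Theta(D/\alpha)$. With probability $1-o(1)$, the dataset is good and
$$\|G_X-\kappa\varepsilon_0n\langle\theta_*,\cdot\rangle\|_{C^2}=o(D).$$
On a good dataset, $\rho(X)=1-\gamma$. Given $Y\ne\bot$, Lemma 4.5(a) shows that $Y=(1+3\gamma)DV+\nabla G_X(V)$ with probability $1-o(1)$. Then
$$\Big|\hat\theta-\theta_*-\frac{(1+3\gamma)D}{\kappa\varepsilon_0n}\,V\Big|=o(\alpha).$$
Since $V\in B$, the last part of Lemma 4.1 gives
$$\|\hat\theta-\theta_*\|_{\rm tv}\le\frac{(1+3\gamma)(1+17\gamma)\sqrt{1+\gamma^2}}{1+22\gamma}\,\alpha+o(\alpha)\le\frac{1+21\gamma}{1+22\gamma}\,\alpha+o(\alpha).$$
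Finally, $|\hat\theta|^2=o(\alpha)$. Lemma 2.2(c) and (4) therefore give $\operatorname{TV}(P_{\hat\theta},P)\le\|\hat\theta-\theta_*\|_{\rm tv}+o(\alpha)\le\alpha$. ∎

### 4.5 Learning Unbounded Gaussians

**Theorem 4.7.** *Fix $\eta,\beta\in(0,1)$ and assume (2). For all large $d$, each of $\mathcal G_d^L$ and $\mathcal G_d$ has a proper $(\varepsilon,\delta)$-DP $(\alpha,\beta)$-learner that uses at most $(1+\eta)D/(\alpha\varepsilon)$ samples.*

*Proof.* Take $\gamma=\min\{\eta,\beta\}/100$. We run three steps on disjoint parts of the data.

*Coarse estimate.* Apply Theorem 2.1 with accuracy $\alpha_0=\alpha\log^2(1/\alpha)$ and failure probability $\gamma$. By (2), this takes $o(D/(\alpha\varepsilon))$ samples. Apply to the remaining data an affine map that sends the estimate to $\mathcal N(0,I)$, using a translation in the case of $\mathcal G_d^L$.

On success, the transformed distribution $\mathcal N(\mu,\Sigma)$ is within total variation distance $\alpha_0=o(1)$ of $\mathcal N(0,I)$. This implies $|\mu|+|\Sigma-I|=O(\alpha_0)$ [DMR18]. For $\mathcal G_d^L$, Lemma 2.2(c) shows that it is localized at $\theta_*=\mu$, and we skip the next step.

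*Centering.* For $\mathcal G_d$, take $n_1=\lceil d^{7/4}/(\alpha\varepsilon)\rceil=o(D/(\alpha\varepsilon))$ samples. Replace those of norm greater than $\sqrt{2d}$ by zero, average, and add noise with density proportional to $\exp(-\varepsilon n_1|z|/(2\sqrt{2d}))$. This is $\varepsilon$-DP.

With probability $1-o(1)$ no sample is replaced, and the error in the mean is
$$O_{\Pr}\big(\sqrt{d/n_1}+d^{3/2}/(\varepsilon n_1)\big)=O_{\Pr}(\alpha d^{-1/4}).$$
Subtract this estimate from the remaining data. With probability $1-o(1)$, the resulting distribution is $P=\mathcal N(\mu',\Sigma)$ with $|\mu'|\le\alpha d^{-1/5}$. In the scale model, put $\theta_*=(I-\Sigma^{-1})/\sqrt2$. Then
$$\frac{dP}{dP_0}=\ell_{\theta_*}\exp\Big(\mu'^T\Sigma^{-1}x-\tfrac12\mu'^T\Sigma^{-1}\mu'\Big).$$
Hölder's inequality gives $\|dP/dP_0-\ell_{\theta_*}\|_{L^2}=O(|\mu'|)$. By Lemma 2.2(c), $P$ is localized at $\theta_*$.

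*Fine estimate.* Run Algorithm 1 and undo the affine maps, which preserve total variation distance.

Each sample enters only one step, so the whole procedure is $(\varepsilon,\delta)$-DP. It uses $(1+22\gamma+o(1))D/(\alpha\varepsilon)$ samples and fails with probability at most $2\gamma+o(1)$. ∎

**Remark 4.8.** Restrict either class to a total variation ball of small constant radius around $\mathcal N(0,I)$. The coarse step can then be replaced by pure DP hypothesis selection [BKSW19] on a cover of size $\alpha_0^{-O(D)}$. Theorem 3.1 uses only distributions in this ball. For the restricted classes, Theorem 1.1 therefore also holds with $\delta=0$, with the same constant.

## 5 A Class with a Larger Constant

For $z=(z_1,\dots,z_m)$ with $z_j\in[-1,1]^3$, let $Q_z$ be the distribution on $[m]\times[3]\times\{\pm1\}$ given by $Q_z(j,l,\pm1)=(1\pm z_{j,l})/(6m)$. Then
$$\operatorname{TV}(Q_z,Q_{z'})=\frac1{6m}\sum_j\|z_j-z_j'\|_1.$$
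Let $H$ be the plane of vectors in $\mathbb R^3$ whose coordinates sum to zero, and let $\mathcal H_m=\{Q_z:z_j\in H\text{ for all }j\}$. This class is isometric to a convex body in a normed space of dimension $D=2m$. The covering bound in Theorem 1.2 is thus the usual volume bound.

**Theorem 5.1.** *There are absolute constants $\beta_0,\eta_0>0$ with the following property. Suppose that $\alpha,\varepsilon\to0$ and $\delta=o(\varepsilon)$, with $m$ varying arbitrarily. Then eventually every proper $(\varepsilon,\delta)$-DP $(\alpha,\beta_0)$-learner for $\mathcal H_m$ needs more than $(1+\eta_0)D/(\alpha\varepsilon)$ samples.*

The obstruction is a distribution outside the class that is closer to three given members than any member of the class can be.

*Proof.* We have $\int_0^\infty(1+t)e^{-t}dt=2$, and $\frac13e^{-3t/4}>(1+t)e^{-t}$ for large $t$. So we can fix $t_0$ and $\eta_0>0$ with

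$$\int_0^{t_0}\max\big\{(1+t)e^{-t},\ \tfrac13e^{-3t/4}\big\}\,dt=2+4\eta_0.\tag{9}$$

Set $\beta_0=\eta_0/t_0$. Suppose that the claim fails along a subsequence. A learner may ignore samples, so we may assume $n=\lceil(1+\eta_0)D/(\alpha\varepsilon)\rceil$. Put $h=6m/(n\varepsilon)=\Theta(\alpha)$, and use the rescaled parameters $\zeta=z/h$.

Let $\zeta'$ be obtained from $\zeta$ by adding a fixed $u\in\mathbb R^3$ to one block. The two samples can be coupled to differ in a binomial number of places with mean $\|u\|_1/\varepsilon$. Concentration, group privacy, and $\delta=o(\varepsilon)$ give, uniformly over output events $E$,

$$\Pr_\zeta[E]\le e^{\|u\|_1}\Pr_{\zeta'}[E]+o(1).\tag{10}$$

Draw the blocks $\zeta_j$ independently and uniformly from the $\ell_1$-ball of radius $h^{-1/2}$ in $H$. Shifting one block by a fixed vector of $H$ changes this prior by $o(1)$ in total variation. Let $J$ be uniform in $[m]$, and let $W=\hat\zeta_J-\zeta_J\in H$ be the learner's error in block $J$. We bound the tail of $\|W\|_1$ in two ways.

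First, pass to a subsequence along which the law of $W$ converges vaguely to a measure $\nu$ of mass at most one. By (10), $\nu(E)\le e^{\|u\|_1}\nu(E+u)$ for all $u\in H$ and all Borel $E\subseteq H$. Any mollification of $\nu$ therefore has a continuous density $g$ such that $g(y)e^{\|y\|_1}$ is nondecreasing along rays from the origin. It follows that $g$ puts no more mass on $\{\|y\|_1\le t\}$ than the probability density proportional to $e^{-\|y\|_1}$ does, namely $1-(1+t)e^{-t}$. The same bound holds for $\nu$, and so
$$\liminf\Pr[\|W\|_1\ge t]\ge(1+t)e^{-t}.$$

Second, put $r=3t/4$, $u_0=-\frac r3(1,1,1)$, and $u_l=u_0+re_l\in H$ for $l=1,2,3$. The function $\sum_{l=1}^3\|y-u_l\|_1$ is convex on $H$ and invariant under permutations of the coordinates. It is therefore minimized at $y=0$, where it equals $3t$.

Run the learner on data for which block $J$ is $\zeta_J+u_0$. Its output lies in $\mathcal H_m$, so for some $l$ the event $\|\hat\zeta_J-\zeta_J-u_l\|_1\ge t$ has probability at least $1/3$. Since $\|u_l-u_0\|_1=r$, inequality (10) shows that this event has probability at least $e^{-r}/3-o(1)$ when block $J$ is $\zeta_J+u_l$. Shifting the prior by $u_l$ gives
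$$\liminf\Pr[\|W\|_1\ge t]\ge\tfrac13e^{-3t/4}.$$

By Fatou's lemma and (9), $\liminf\mathbf E\min\{\|W\|_1,t_0\}\ge2+4\eta_0$. However, whenever the learner succeeds,
$$\frac1m\sum_j\|\hat\zeta_j-\zeta_j\|_1\le\frac{6\alpha}h=2+2\eta_0+o(1).$$
The same expectation is therefore at most $2+2\eta_0+\beta_0t_0+o(1)=2+3\eta_0+o(1)$, a contradiction. ∎

## 6 Conclusion

In the regime (2), an unbounded Gaussian costs asymptotically $1/(\alpha\varepsilon)$ samples per parameter to learn privately. Section 5 shows that this constant does not follow from the number of parameters or from the volumetric bound on local covers.

We have not determined the constant when $\varepsilon$ and $\alpha$ are of the same order, where sampling error and privacy noise interact. We also do not know whether the constant one is compatible with the semi-agnostic guarantee of [AAK21], or with polynomial running time. Finally, the constant in Lemma 4.3(c) makes our convergence very slow, and a better filter could give meaningful finite-sample bounds.

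## A Useful Inequalities

**Fact A.1** (Gromov, in [MS86])**.** *Consider a norm on $\mathbb R^D$, $D\ge2$, with unit ball $K$ and dual norm $\|\cdot\|_*$. Every compactly supported Lipschitz function $g$ satisfies*
$$\int\|\nabla g\|_*\ge D(\operatorname{vol}K)^{1/D}\Big(\int|g|^{D/(D-1)}\Big)^{(D-1)/D}.$$

**Fact A.2** ([Pré73])**.** *If $f(t,y)$ is jointly convex, then $t\mapsto\log\int e^{-f(t,y)}dy$ is concave.*

**Fact A.3** (Löwner and Klein; see [Car10])**.** *If $0\prec S_0\preceq S$, then $\log S_0\preceq\log S$ and $\operatorname{tr}(S_0(\log S-\log S_0))\le\operatorname{tr}(S-S_0)$.*

**Fact A.4** (Stein; see [CGS11, Chapter 2])**.** *If $g$ is bounded, continuous, and has mean zero under $\mathcal N(0,1)$, then $f'(z)-zf(z)=g(z)$ has a $C^1$ solution with $\|f'\|_\infty\le2\|g\|_\infty$.*

## B Omitted Proofs from Section 4

### B.1 Proof of Lemma 4.1

Assume $|\theta|=1$. Let $\varphi(\omega)=\mathbf E_0e^{i\langle\omega,s\rangle}$ and $\varphi_0(\omega)=e^{-|\omega|^2/2}$. The formula
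$$\psi(z)=\frac1\pi\int_0^\infty\frac{\sin tz}{t}\,e^{-\gamma^2t^2/2}\,dt$$
gives

$$\mathbf E_0[\langle\theta,s\rangle\psi(\langle v,s\rangle)]=-\frac1\pi\int_0^\infty\operatorname{Re}(\partial_\theta\varphi)(tv)\,\frac{e^{-\gamma^2t^2/2}}t\,dt.\tag{11}$$

With $\varphi_0$ in place of $\varphi$, the right side equals $\langle\theta,v\rangle/\sqrt{2\pi(\gamma^2+|v|^2)}=\kappa\langle\theta,v\rangle/a(v)$. In the location model $\varphi=\varphi_0$, so the first claim holds with no error.

In the scale model, $\varphi=e^g$, where $g(\omega)=-\frac12\operatorname{tr}\log(I-i\sqrt2\,\omega)-i\operatorname{tr}\omega/\sqrt2$. Put $M=(I-i\sqrt2\,\omega)^{-1}$, so that $\|M\|_{\rm op}\le1$ and $\|M-I\|_{\rm op}\le\sqrt2\|\omega\|_{\rm op}$. Differentiating,
$$\partial_\theta g=-\operatorname{tr}(M\omega\theta),\qquad\partial_u\partial_\theta g=-\operatorname{tr}(MuM\theta),\qquad\partial_u^2\partial_\theta g=-2i\sqrt2\operatorname{tr}(MuMuM\theta).$$

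Take $|u|=1$ and $\omega=tv$ with $v\in B$. Each of these expressions has modulus at most $C(1+t)$. Replacing $M$ by $I$ changes it by at most $C(1+t)^2d^{-1/4}$. Integrating the first formula from $0$ to $\omega$, and using $\operatorname{Re}g\le0$, also gives

$$|\varphi(tv)-\varphi_0(tv)|\le Ct^3d^{-1/4}.\tag{12}$$

Now expand $\partial_u^j\partial_\theta e^g$ for $j=1,2$. Replace $M$ by $I$ and $e^g$ by $\varphi_0$. The result is $\partial_u^j\partial_\theta\varphi_0$, apart from one extra term $-2i\sqrt2\operatorname{tr}(u^2\theta)\varphi_0$ when $j=2$. That term is purely imaginary. Hence
$$\big|\operatorname{Re}(\partial_u^j\partial_\theta\varphi)(tv)-(\partial_u^j\partial_\theta\varphi_0)(tv)\big|\le C(1+t)^6d^{-1/4}.$$

Differentiating (11) $j$ times in $v$ produces a factor $t^j$. So the first two derivatives of (11) are within $C_\gamma d^{-1/4}$ of those of $\kappa\langle\theta,v\rangle/a(v)$. Both functions vanish at $v=0$, so their values are equally close. Multiplying by $a$, which has $\|a\|_{C^2}\le C_\gamma$, proves the first claim.

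For the second claim, use
$$\|v\|_{\rm tv}=\frac1\pi\int_0^\infty\frac{1-\operatorname{Re}\varphi(tv)}{t^2}\,dt.$$
With $\varphi_0$ in place of $\varphi$, this equals $|v|/\sqrt{2\pi}$. By (12), the replacement changes it by at most $\int_0^\infty\min\{Ctd^{-1/4},2t^{-2}\}\,dt=o(1)$. ∎

### B.2 Proof of Lemma 4.2

For large $d$, (4) gives $\|dP/dP_0\|_{L^2}\le2$. Thus $P(E)\le2P_0(E)^{1/2}$ for every event $E$, and similarly for pairs of samples. Exponential tail bounds under $P_0$ therefore hold under $P$ with different constants.

(a) Since $n=d^{O(1)}$, a union bound shows that with probability $1-o(1)$ we have $|x_i|^2\le1.4d$ and $|\langle x_i,x_j\rangle|\le d^{3/4}$ for all $i\ne j$. This suffices in the location model. In the scale model, combine it with
$$2\langle s(x),s(x')\rangle=\langle x,x'\rangle^2-|x|^2-|x'|^2+d.$$

(b) For $t\ge0$, let $W_t$ be the supremum of $|P_n(E)-P(E)|$ over the sets
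$$E=\{x:\langle v,s(x)\rangle>b,\ \langle u,s(x)\rangle>t\},\qquad v\in\mathbb V,\ b\in\mathbb R,\ |u|=1.$$
These are preimages of intersections of two halfspaces in $\mathbb V$, so the class has VC dimension $O(D)$. Each set has probability at most $Ce^{-ct}$. Theorem 2.3 gives $\mathbf EW_t\le Ce^{-ct}\sqrt{D/n}+C(1+t)D/n$. Consequently $W=\int_0^T(1+t)W_t\,dt$ satisfies
$$\mathbf EW\le C\sqrt{D/n}+CT^3D/n=O(\sqrt{D/n}).$$

Write $U=\langle u,s\rangle$, and let $\bar U$ be $U$ clipped to $[-T,T]$. For $j=1,2$,

$$\bar U^j=\int_0^Tjt^{j-1}\big(\mathbf 1[U>t]+(-1)^j\mathbf 1[-U>t]\big)\,dt.\tag{13}$$

Taking $v=0$ and $b<0$ above shows that $\sup_u|(P_n-P)\bar U^2|\le4W$.

Theorem 2.4 applies to the vectors $s_i$ with a large constant $K$. Indeed, $|s(x)|>K\sqrt D$ forces $|x|^2\ge cKd$, which has probability at most $2e^{-cKd}$, while $\sqrt D\le d$ and $n=d^{O(1)}$. Hence $\sup_u|(P_n-P)U^2|=O_{\Pr}(\sqrt{D/n})$. Also $P(U^2-\bar U^2)\le Ce^{-cT}\le\sqrt{D/n}$ for large $d$. These three bounds give

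$$\sup_{|u|=1}\,(P_n+P)(U^2-\bar U^2)=O_{\Pr}(\sqrt{D/n}).\tag{14}$$

Since $U^2-\bar U^2=(U^2-T^2)_+$, this proves (b).

(c) Because $\psi(0)=0$ and $\|a\|_{C^2}\le C_\gamma$, it suffices to bound $(P_n-P)[\psi^{(j)}(\langle v,s\rangle)U^j]$ for $j=1,2$, uniformly in $u$ and $v$. We have
$$\psi^{(j)}(z)=\int\mathbf 1[z>b]\,\psi^{(j+1)}(b)\,db,\qquad\int|\psi^{(j+1)}|\le C_\gamma.$$
Together with (13), this gives $|(P_n-P)[\psi^{(j)}(\langle v,s\rangle)\bar U^j]|\le C_\gamma W$. Finally, $|U^j-\bar U^j|\le U^2-\bar U^2$ because $T\ge1$. By (14), removing the clipping costs $O_{\Pr}(\sqrt{D/n})$. Multiplying by $n$ proves (c). ∎
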